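# A short proof of posterior contraction with Gaussian process priors for a parabolic inverse problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the estimation of the absorption coefficient $f>0$ in the heat equation $\partial_tu-\frac12\Delta u+fu=0$ from $N$ noisy point values of the solution. Kekkonen proved posterior contraction rates for rescaled Gaussian priors, convergence of the posterior means, a minimax lower bound, and the optimality of truncated priors. We give a short proof of all these results. It uses an energy identity, a pointwise bound for the expected posterior density, and an explicit Gaussian integral. No tests, metric entropy bounds or higher-order parabolic regularity are needed. The same argument shows that the minimax rate is attained without truncating the prior.

## 1 Introduction

In a statistical inverse problem, a coefficient of a differential equation is inferred from noisy values of a solution. The Bayesian approach places a prior on the coefficient, and one asks how fast the posterior concentrates around the coefficient that generated the data. Kekkonen [10] studied this question for

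$$
\partial_tu-\tfrac12\Delta u+fu=0\ \text{ in }\mathcal O\times(0,T),\qquad u=g\ \text{ on }\partial\mathcal O\times(0,T),\qquad u(\cdot,0)=u_0, \tag{1}
$$

where $\mathcal O\subset\mathbb R^d$ and $f=f(x)$ has smoothness $\alpha$. It is shown there that truncated Gaussian priors recover $f$ at the minimax rate $N^{-\alpha/(2\alpha+4+d)}$. A slower polynomial rate is obtained for general rescaled Gaussian priors.

The proof in [10] invokes a contraction theorem of Giordano and Nickl [6], which builds on [4, 15]. That theorem rests on Hellinger tests, entropy bounds in dual Sobolev norms, the Li–Linde small ball theorem, the Gaussian correlation inequality and Borell's isoperimetric inequality. The passage from $u$ to $f$ then uses regularity and interpolation in parabolic Sobolev spaces of high order. This scheme is developed in the monograph [16], and it is followed in the recent work [14] on (1) with unknown diffusivity. The linearisation method of [12] is different, but it is designed for priors on the solution or on its image under the heat operator.

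In this paper we replace the scheme by three computations.

1. Pairing the equation with two test functions shows that the forward map is locally bi-Lipschitz for a norm of order $-2$ (Proposition 5).
2. Jensen's inequality, applied once near the truth $F_0$ and once near a competitor $F$, bounds the expected posterior density at $F$ in terms of the prior masses of two balls (Proposition 6). Nothing has to be covered or tested.
3. An explicit Gaussian integral shows that both balls are heavy enough, except for a set of $F$ of exponentially small prior mass (Proposition 7). It also controls the high frequencies of $F$, so both kinds of prior are handled together.

The results quoted without proof are classical and are stated where they are used. The main ones are the maximum principles, second-order elliptic and Schauder estimates, Sobolev embeddings, Weyl's law, Fernique's theorem and the wavelet description of Sobolev norms.

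Several of the ideas have precedents. Applying Jensen's inequality to the marginal likelihood near the truth is standard [4], and a version with negative powers appears in Jiang [9], where it is combined with tests. Walker [20] and Zhang [21] avoid tests but use covers of the model for the ordinary posterior. We have not seen the two-point bound of Proposition 6 elsewhere. Laplace transforms of distances under the prior appear in [8], Gaussian determinants as a measure of complexity in [18], and randomly centred small balls in [2]. Weak-norm stability for elliptic problems is used by Nickl and Wang [17] and by Giordano and Szabó [7]. The latter pass from weak norms to $L^2$ for finite-dimensional priors, as we do for the low frequencies; see also [11]. The lower bound uses the classical hypercube of bumps and a $\chi^2$ comparison, as in [19].

Section 2 describes the model, Section 3 states the theorems, and Section 4 contains the proofs.

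## 2 The statistical inverse problem

### 2.1 Function spaces

Let $\mathcal O\subset\mathbb R^d$ be a nonempty bounded open set with smooth boundary, let $0<T<\infty$, and put $Q=\mathcal O\times(0,T)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathcal O)$. The Hölder, Sobolev and parabolic spaces $C^s$, $H^s$, $C^{s,s/2}$, $H^{s,s/2}$ are the usual ones, and $H_0^s$ is the closure of $C_c^\infty(\mathcal O)$ in $H^s(\mathcal O)$. Constants, including those implicit in $\lesssim$ and $\simeq$, never depend on $N$.

Let $(e_j)_{j\ge1}$ be an orthonormal basis of Dirichlet eigenfunctions of $-\Delta$, with nondecreasing eigenvalues $\lambda_j$. Weyl's law gives $\lambda_j\simeq j^{2/d}$. For $v\in L^2(\mathcal O)$ set

$$
\|v\|_s^2=\sum_j\lambda_j^s\langle v,e_j\rangle^2,\qquad P_{>n}v=\sum_{j>n}\langle v,e_j\rangle e_j .
$$

The Laplacian is an isomorphism from $\mathcal D=H^2\cap H_0^1$ onto $L^2$ [3, Section 6.3]. Hence

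$$
\|v\|_{-2}=\|\Delta^{-1}v\|=\sup\{\langle v,\phi\rangle:\phi\in\mathcal D,\ \|\Delta\phi\|\le1\}.
$$

Multiplication by $a\in C^2(\overline{\mathcal O})$ is bounded on $\mathcal D$, so by duality

$$
\|av\|_{-2}\lesssim\|a\|_{C^2}\|v\|_{-2}. \tag{2}
$$

For a fixed $\chi\in C_c^\infty(\mathcal O)$ we also have

$$
\|v\|_s\lesssim\|v\|_{H^s}\quad(v\in H_0^s,\ s=0,1,2,\dots),\qquad
\|\chi v\|_s\lesssim\|v\|_{H^s(\mathbb R^d)}\quad(s\ge0\text{ or }s=-2). \tag{3}
$$

The first bound follows from $\|v\|_s^2=\langle(-\Delta)^sv,v\rangle$ for $v\in C_c^\infty$, by integration by parts and density. It gives the second for integers $s\ge0$, and then for real $s\geq0$ by interpolation. The case $s=-2$ is dual to the bound $\|\chi\phi\|_{H^2(\mathbb R^d)}\lesssim\|\Delta\phi\|$ on $\mathcal D$.

### 2.2 The measurement model and the posterior

Throughout we assume that the data in (1) are regular and compatible.

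**(A)** For some $\theta\in(0,1)$, the functions $g$ and $u_0$ are the lateral and initial values of a function $\psi\in C^{2+\theta,1+\theta/2}(\overline Q)$ with $(\partial_t-\frac12\Delta+1)\psi=0$ on $\partial\mathcal O\times\{0\}$.

For the upper bounds on the recovery of $f$ we also assume positivity.

**(P)** We have $g\ge0$, $u_0\ge0$, and $g(x,\cdot)\not\equiv0$ for every $x\in\partial\mathcal O$.

Both conditions are weaker than those of [10]. The compatibility condition there implies (A), because $f=1$ on $\partial\mathcal O$ and $H^{2+\alpha,1+\alpha/2}(Q)\subset C^{2+\theta,1+\theta/2}(\overline Q)$ for $\alpha>2+d/2$. The stability estimate there uses positive lower bounds on $g$ and $u_0$, introduced in [10, Section 2.2], and these imply (P). Some such hypothesis is necessary, since zero data give $u=0$ for every $f$.

Fix $f_{\min}\in(0,1)$ and a link function $\Phi:\mathbb R\to(f_{\min},\infty)$. This is a smooth bijection with $\Phi(0)=1$, $\Phi'>0$ and bounded derivatives of every positive order. We write $f=\Phi\circ F$, where $F$ lies in

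$$
\mathcal X=\{F\in C^2(\overline{\mathcal O}):F=0\text{ on }\partial\mathcal O\}.
$$

By Schauder's theorem [13, Theorem IV.5.2], problem (1) has a unique solution $u_f=\mathscr G(F)$ in $C^{2+\theta,1+\theta/2}(\overline Q)$. Its norm is controlled by the data and an upper bound for $\|f\|_{C^\theta}$. Together with the maximum principle [3, Section 7.1], this gives

$$
\|u_f\|_\infty\le U:=\max(\|g\|_\infty,\|u_0\|_\infty),\qquad
\sup_t\|u_f(\cdot,t)\|_{C^2}\le C_M\quad\text{if }\|F\|_{C^2}\le M. \tag{4}
$$

The maximum principle also gives $\|u_f-u_h\|_\infty\le TU\|f-h\|_\infty$, which ensures the measurability needed below.

The observations are

$$
Y_i=\mathscr G(F)(Z_i)+\sigma W_i,\qquad i=1,\dots,N,
$$

where $\sigma>0$ is known, the $Z_i$ have the uniform law $\mu$ on $Q$, the $W_i$ are standard normal, and all these variables are independent. Let $p_F$ be the density of the whole sample with respect to $(dy\otimes\mu)^N$. Integrals with no displayed measure are taken with respect to this one. We write $P_F^N$ or $P_f^N$ for the law of the sample and $\mathbb E_F^N$ for the expectation. A prior $\Pi$ on $\mathcal X$ has the posterior

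$$
\Pi(dF\mid Y^N,Z^N)=\frac{p_F}{m}\,\Pi(dF),\qquad m=\int p_H\,\Pi(dH).
$$

## 3 Posterior consistency results

For $\alpha>2+d/2$ put

$$
n=N^{\frac d{2\alpha+4+d}},\qquad \delta_N=N^{-\frac{\alpha+2}{2\alpha+4+d}},\qquad \rho_N=N^{-\frac\alpha{2\alpha+4+d}} .
$$

Thus $n=N\delta_N^2\ge1$ and $\rho_N=n^{-\alpha/d}=n^{2/d}\delta_N$. As in [10], the prior $\Pi_N$ is the law of $n^{-1/2}F'$, where $F'$ is drawn from a Gaussian base prior. The true parameter is $F_0$, with $f_0=\Phi\circ F_0$, and $\bar F_N$ is the posterior mean of $F$. Theorem numbers from [10] refer to its arXiv version.

### 3.1 Rescaled Gaussian priors

**Condition 1.** Let $\beta\ge2$ and let $\alpha>\beta+d/2$ be an integer. The variable $F'$ is centred Gaussian in $C(\overline{\mathcal O})$ and takes its values in a separable measurable linear subspace of $C^\beta$. Its reproducing kernel Hilbert space (RKHS) $\mathcal H$ embeds continuously in $H_0^\alpha$.

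**Theorem 2.** *Assume Condition 1 and let $F_0\in\mathcal H$. For every $D>0$ there are $L,M<\infty$ such that, for all $N$,*

$$
\mathbb E_{F_0}^N\Pi_N\big(\|\mathscr G(F)-\mathscr G(F_0)\|_{L^2(Q)}>L\delta_N\ \text{ or }\ \|F\|_{C^\beta}>M\ \big|\ Y^N,Z^N\big)\le e^{-DN\delta_N^2}. \tag{5}
$$

*If (P) holds, then $L$ can be chosen so that also*

$$
\mathbb E_{F_0}^N\Pi_N\big(\|F-F_0\|+\|\Phi\circ F-f_0\|>L\rho_N\ \big|\ Y^N,Z^N\big)\le e^{-DN\delta_N^2} \tag{6}
$$

*and, as $N\to\infty$,*

$$
P_{F_0}^N\big(\|\bar F_N-F_0\|+\|\Phi\circ\bar F_N-f_0\|>L\rho_N\big)\to0. \tag{7}
$$

By Markov's inequality, this contains Theorems 3–5 of [10]. The recovery rate there is $\delta_N^{\beta/(\beta+2)}$, which is slower than $\rho_N=\delta_N^{\alpha/(\alpha+2)}$. The next result gives the lower bound of [10, Theorem 6].

**Theorem 3.** *Let $\alpha>2+d/2$ and $B>1$. Let $\mathcal F$ consist of all $f\ge f_{\min}$ with $\|f\|_{C^\alpha}\le B$ that equal $1$ near $\partial\mathcal O$. There is $c>0$ such that*

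$$
\inf_{\hat f_N}\ \sup_{f\in\mathcal F}\ P_f^N\big(\|\hat f_N-f\|>c\rho_N\big)\to1,
$$

*where the infimum runs over all estimators.*

### 3.2 Truncated Gaussian priors

Now let $\alpha>2+d/2$ be real. Take an orthonormal basis $(\Psi_{lr})$, $l\ge-1$, of $L^2(\mathbb R^d)$ consisting of compactly supported Daubechies wavelets. We choose them regular enough that [5, Chapter 4]

$$
\|v\|_{H^s(\mathbb R^d)}^2\simeq\sum_{l,r}2^{2ls}\langle v,\Psi_{lr}\rangle_{L^2(\mathbb R^d)}^2,\qquad |s|\le\alpha. \tag{8}
$$

Let $K\subset\mathcal O$ be compact, let $\chi\in C_c^\infty(\mathcal O)$ equal $1$ on $K$, and let $I_l$ be the set of $r$ for which the support of $\Psi_{lr}$ meets $K$. The truncated base prior is the law of

$$
F'=\chi\sum_{l\le J}\sum_{r\in I_l}2^{-\alpha l}\xi_{lr}\Psi_{lr},\qquad \xi_{lr}\overset{\text{iid}}\sim\mathcal N(0,1),\qquad 2^J\simeq N^{\frac1{2\alpha+4+d}}. \tag{9}
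$$

**Theorem 4.** *Let $F'$ be given by (9), and let $F_0\in H^\alpha(\mathcal O)$ be supported in $K$. Then all conclusions of Theorem 2 hold, with $\|F\|_{H^\alpha}$ in place of $\|F\|_{C^\beta}$ in (5).*

This contains Theorems 7 and 8 of [10].

## 4 Proofs

### 4.1 Proofs of the main results

We first state three propositions, which are proved in Section 4.2. Write

$$d_{\mathscr G}(F,H)=\|\mathscr G(F)-\mathscr G(H)\|_{L^2(Q)}.$$

**Proposition 5.** *Let $F,H\in\mathcal X$ have $C^2$-norms at most $M$, and put $f=\Phi\circ F$, $h=\Phi\circ H$. Then*

$$
d_{\mathscr G}(F,H)\le C_M\|f-h\|_{-2}\le C_M'\|F-H\|_{-2}.
$$

*If (P) holds, then also $\|F-H\|_{-2}\le C_{M,H}\,d_{\mathscr G}(F,H)$.*

For a prior $\Pi$ on $\mathcal X$, define the expected posterior density

$$
k(F)=\int\frac{p_Fp_{F_0}}m,\qquad\text{so that}\qquad \mathbb E_{F_0}^N\Pi(A\mid Y^N,Z^N)=\int_Ak\,d\Pi .
$$

Apply the Cauchy–Schwarz inequality to $\varphi(F)$ and $p_{F_0}/m$ under the Bayesian joint law of $F$ and the sample. For measurable $\varphi\ge0$ this gives

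$$
\int\varphi k\,d\Pi\le\Big(k(F_0)\int\varphi^2\,d\Pi\Big)^{1/2}. \tag{10}
$$

**Proposition 6.** *There are $c,C>0$, depending only on $U$, $\sigma$ and the volume of $Q$, such that for all $F,F_0,H,H_0\in\mathcal X$,*

$$
\int\frac{p_Fp_{F_0}}{\sqrt{p_Hp_{H_0}}}\le\exp\Big\{-cNd_{\mathscr G}(F,F_0)^2+CN\big(d_{\mathscr G}(F,H)^2+d_{\mathscr G}(F_0,H_0)^2\big)\Big\}. \tag{11}
$$

*Moreover, for any prior $\Pi$ and any $\varepsilon>0$, the masses $\pi_\varepsilon(F)=\Pi(H:d_{\mathscr G}(F,H)\le\varepsilon)$ satisfy*

$$
k(F)\le\frac{\exp\{2CN\varepsilon^2-cNd_{\mathscr G}(F,F_0)^2\}}{\sqrt{\pi_\varepsilon(F)\,\pi_\varepsilon(F_0)}} . \tag{12}
$$

Let $\mathcal R=C^\beta$ in the setting of Theorem 2 and $\mathcal R=H^\alpha$ in that of Theorem 4. In both cases $F_0\in\mathcal R\cap\mathcal X$, and $\mathcal R$ embeds continuously in $C^2(\overline{\mathcal O})$.

**Proposition 7.** *In either setting $\Pi_N(\mathcal X)=1$, and there is $C_0$ such that $\int\|F-F_0\|^4d\Pi_N\le e^{C_0n}$ and the following holds. For every $\tau\ge C_0$ there are a constant $M$ and measurable sets $\mathcal A_N\subset\mathcal X$ with*

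$$
F_0\in\mathcal A_N,\qquad \Pi_N(\mathcal A_N^c)\le2e^{-(\tau-C_0)n},
$$

*such that every $F\in\mathcal A_N$ satisfies*

$$
\|F\|_{\mathcal R}\le M,\qquad \|P_{>n}F\|\le M\rho_N,\qquad
\Pi_N\big(H:\|H\|_{\mathcal R}\le M,\ \|H-F\|_{-2}\le M\delta_N\big)\ge\tfrac12e^{-\tau n}. \tag{13}
$$

**Proof of Theorems 2 and 4.** Let $\tau\ge C_0$. By (13) and Proposition 5, we have $\pi_\varepsilon(F)\ge\frac12e^{-\tau n}$ on $\mathcal A_N$ when $\varepsilon$ is a large enough multiple of $\delta_N$. Since $F_0\in\mathcal A_N$, inequality (12) yields

$$
k(F)\le\exp\{C_\tau n-cNd_{\mathscr G}(F,F_0)^2\},\qquad F\in\mathcal A_N. \tag{14}
$$

Taking $\tau=C_0$ and $F=F_0$ shows that $k(F_0)\le e^{C_1n}$ for a fixed constant $C_1$.

Given $D$, use (10) and choose $\tau$ so large that

$$
\int_{\mathcal A_N^c}k\,d\Pi_N\le\big(2e^{(C_1+C_0-\tau)n}\big)^{1/2}\le\tfrac12e^{-Dn}.
$$

Put $\mathcal B_N=\{F\in\mathcal A_N:d_{\mathscr G}(F,F_0)\le L\delta_N\}$. For large $L$, (14) gives $k\le\frac12e^{-Dn}$ on $\mathcal A_N\setminus\mathcal B_N$. Therefore

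$$
\int_{\mathcal B_N^c}k\,d\Pi_N\le e^{-Dn}, \tag{15}
$$

which proves (5).

Assume (P). For $F\in\mathcal B_N$, Weyl's law, Proposition 5 with $H=F_0$, and (13) give

$$
\|F-F_0\|\lesssim n^{2/d}\|F-F_0\|_{-2}+\|P_{>n}F\|+\|P_{>n}F_0\|\lesssim n^{2/d}\delta_N+\rho_N=2\rho_N .
$$

As $\Phi$ is Lipschitz, (6) follows from (15) after enlarging $L$.

The same bound shows that

$$
\|\bar F_N-F_0\|\le C\rho_N+\int_{\mathcal B_N^c}\|F-F_0\|\,\Pi_N(dF\mid Y^N,Z^N).
$$

By Cauchy–Schwarz, (15) and (10), the last term has expectation at most

$$
e^{-Dn/2}\Big(\int\|F-F_0\|^2k\,d\Pi_N\Big)^{1/2}\le e^{-Dn/2}e^{(C_1+C_0)n/4}.
$$

We may take $D$ large enough that this is at most $e^{-n}=o(\rho_N)$. Markov's inequality and the Lipschitz property of $\Phi$ then give (7). ∎

**Proof of Theorem 3.** Put $\eta=n^{-1/d}$. For large $N$, the set $\mathcal O$ contains $\nu\ge c_0n$ disjoint cubes $x_j+(0,\eta)^d$, where $c_0>0$ depends only on $\mathcal O$. Fix $\phi\in C_c^\infty((0,1)^d)$ with $\int(\Delta\phi)^2dx=1$. The functions $\phi_j=\sqrt n\,(\Delta\phi)((\cdot-x_j)/\eta)$ are orthonormal. For $b\in\{-1,1\}^\nu$ and $\kappa>0$ define

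$$
f_b=1+\kappa\rho_Nn^{-1/2}\sum_jb_j\phi_j=1+\kappa\delta_N\,\Delta\Big[\sum_jb_j\phi\Big(\frac{\cdot-x_j}\eta\Big)\Big].
$$

The supports are disjoint, so the derivatives of $f_b-1$ of order $i$ are $O(\kappa\eta^{\alpha-i})$. Hence $\|f_b-1\|_{C^\alpha}\lesssim\kappa$; for noninteger $\alpha$, treat distances below and above $\eta$ separately. For all small $\kappa$, therefore, $f_b\in\mathcal F$ and the functions $\Phi^{-1}\circ f_b$ lie in a fixed ball of $\mathcal X$.

The second formula for $f_b$ gives $\|f_b-1\|_{-2}\lesssim\kappa\delta_N$. Write $p_b$ and $p_*$ for the sample densities under $f_b$ and under $f=1$, and $P_*$ for the latter law. Proposition 5 and (11), with $F=F_0=\Phi^{-1}\circ f_b$ and $H=H_0=0$, yield

$$
\int p_b^2/p_*\le e^{C\kappa^2n},
$$

with $C$ independent of small $\kappa$.

For any $v\in L^2$, Bessel's inequality gives

$$
\|v-f_b\|^2\ge\kappa^2\rho_N^2n^{-1}\,\#\{j:b_j\ne\operatorname{sign}\langle v-1,\phi_j\rangle\},
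$$

where $\operatorname{sign}0=1$. Let $c=\kappa\sqrt{c_0}/2$. If $\|v-f_b\|\le c\rho_N$, then at most $\nu/4$ signs disagree. By Hoeffding's inequality, this happens for a fraction at most $e^{-\nu/8}$ of all $b$.

The events $E_b=\{\|\hat f_N-f_b\|\le c\rho_N\}$ thus satisfy $2^{-\nu}\sum_b\mathbf 1_{E_b}\le e^{-\nu/8}$ for every sample. By Cauchy–Schwarz,

$$
2^{-\nu}\sum_bP_{f_b}^N(E_b)\le\Big(e^{C\kappa^2n}\,2^{-\nu}\sum_bP_*(E_b)\Big)^{1/2}\le e^{(C\kappa^2-c_0/8)n/2}.
$$

For small $\kappa$ this tends to zero, uniformly over all estimators. ∎

### 4.2 Proofs of the propositions

**Proof of Proposition 5.** We have $f-h=a(F-H)$ with $a=\int_0^1\Phi'(H+s(F-H))\,ds$. Since $\Phi'$ has a positive minimum on $[-M,M]$, both $a$ and $1/a$ have $C^2$-norm at most $C_M$. By (2), the norms $\|f-h\|_{-2}$ and $\|F-H\|_{-2}$ are comparable, with constants depending on $M$.

Let $A=-\frac12\Delta+f$, with domain $\mathcal D$. It is self-adjoint and $A\ge f_{\min}$, so

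$$
\|\Delta A^{-1}v\|\le2\|v\|+2\|fA^{-1}v\|\le C_M\|v\| .
$$

The difference $w=u_f-u_h$ belongs to $C^1([0,T];L^2)\cap C([0,T];\mathcal D)$ and solves

$$
\partial_tw+Aw=(h-f)u_h,\qquad w(0)=0. \tag{16}
$$

Pair (16) with $A^{-1}w$ and integrate in time. Using (2) and (4), we get

$$
\tfrac12\langle w(T),A^{-1}w(T)\rangle+\|w\|_{L^2(Q)}^2
=\int_0^T\langle(h-f)u_h,A^{-1}w\rangle\,dt
\le C_M\|f-h\|_{-2}\|w\|_{L^2(Q)} .
$$

The first term is nonnegative, so the forward estimate follows.

Next pair (16) with $(T-t)\phi$, where $\phi\in\mathcal D$, and integrate by parts in time. With $V=\int_0^T(T-t)u_h(\cdot,t)\,dt$, we obtain

$$
\langle(h-f)V,\phi\rangle=\int_0^T\langle w,\phi+(T-t)A\phi\rangle\,dt\le C_M\|w\|_{L^2(Q)}\|\Delta\phi\| .
$$

Thus $\|(f-h)V\|_{-2}\le C_M\|w\|_{L^2(Q)}$.

Under (P) we have $u_h\ge0$, and $V>0$ on $\partial\mathcal O$. If $V$ vanished at an interior point $x$, then $u_h(x,\cdot)\equiv0$. The strong maximum principle would force $u_h$ to vanish at all times on the component of $\mathcal O$ containing $x$, contrary to (P). Hence $1/V\in C^2(\overline{\mathcal O})$, and (2) completes the proof. ∎

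**Proof of Proposition 6.** The integral in (11) is the $N$th power of the corresponding integral for one observation. Fix a design point $z$, and let $r,s,t$ be the values at $z$ of

$$
\frac{\mathscr G(F)-\mathscr G(F_0)}\sigma,\qquad\frac{\mathscr G(H)-\mathscr G(F)}\sigma,\qquad\frac{\mathscr G(H_0)-\mathscr G(F_0)}\sigma .
$$

The integral over the response variable equals

$$
\frac1{\sqrt{2\pi}}\int_{\mathbb R}\exp\Big\{-\frac{(y-r)^2+y^2}2+\frac{(y-r-s)^2+(y-t)^2}4\Big\}dy=e^R,
$$

where, by completing the square,

$$
\begin{aligned}
8R&=-r^2+2r(s-t)+3s^2+2st+3t^2\\
&=-\tfrac12r^2+6(s^2+t^2)-\tfrac12(r-2s+2t)^2-(s+t)^2 .
\end{aligned}
$$

In particular $R\le-r^2/16+s^2+t^2$. By (4), $|r|,|s|,|t|\le2U/\sigma$, so

$$
e^R\le e^{-r^2/16}+\big(e^{s^2+t^2}-1\big)\le1-c'r^2+C'(s^2+t^2).
$$

Integrating over $z$ and using $1+x\le e^x$ proves (11).

For (12) we may assume that both masses are positive. Let $\Pi^F$ be the prior conditioned on $\{H:d_{\mathscr G}(F,H)\le\varepsilon\}$. Then $m\ge\pi_\varepsilon(F)\int p_H\,\Pi^F(dH)$, and the convexity of $x\mapsto x^{-1/2}$ gives

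$$
m^{-1/2}\le\pi_\varepsilon(F)^{-1/2}\int p_H^{-1/2}\,\Pi^F(dH).
$$

Multiply this by the same inequality at $F_0$, and integrate against $p_Fp_{F_0}$. We obtain

$$
k(F)\le\frac1{\sqrt{\pi_\varepsilon(F)\pi_\varepsilon(F_0)}}\iint\Big(\int\frac{p_Fp_{F_0}}{\sqrt{p_Hp_{H_0}}}\Big)\,\Pi^F(dH)\,\Pi^{F_0}(dH_0),
$$

and (11) gives (12). ∎

**Proof of Proposition 7.** In both settings let $\mathcal H$ be the RKHS of $F'$. By the definition of the RKHS [5, Section 2.6], every bounded linear functional $\ell$ on $C(\overline{\mathcal O})$ satisfies

$$
\mathbb E\,\ell(F')^2=\sup\{\ell(v)^2:\|v\|_{\mathcal H}\le1\}. \tag{17}
$$

The elements of $\mathcal H$ vanish on $\partial\mathcal O$. Applying (17) to evaluations at a countable dense subset of $\partial\mathcal O$ shows that $F'\in\mathcal X$ almost surely.

*1. Properties of the base priors.* We need three facts.

- (a) $\|v\|_\alpha\lesssim\|v\|_{\mathcal H}$ for $v\in\mathcal H$.
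- (b) $\mathbb E\exp(c\|F'\|_{\mathcal R}^2)\le e^{Cn}$ for some $c,C>0$.
- (c) Some $F_*\in\mathcal H$ satisfies $\|F_*\|_{\mathcal H}\lesssim1$, $\|F_0-F_*\|\lesssim\rho_N$ and $\|F_0-F_*\|_{-2}\lesssim\delta_N$.

Under Condition 1, (a) follows from (3), and (c) holds with $F_*=F_0$. Fernique's theorem [1, Theorem 2.8.5] states that $\mathbb Ee^{c\,p(F')^2}<\infty$ for some $c>0$ whenever $p$ is a measurable, almost surely finite seminorm. This gives (b).

For the prior (9), write $F'=\mathcal T\xi$, where $\mathcal T$ is linear and $\xi$ is standard normal in dimension $\nu\lesssim2^{Jd}\simeq n$. The unit ball of $\mathcal H$ is the image under $\mathcal T$ of the Euclidean unit ball. By (3) and (8),

$$\|\mathcal Tx\|_\alpha+\|\mathcal Tx\|_{H^\alpha}\lesssim|x|.$$

This gives (a). It also gives (b), because $\mathbb Ee^{|\xi|^2/4}=2^{\nu/2}$.

For (c), extend $F_0$ by zero and let $F_0^J$ be its wavelet expansion up to level $J$. Only indices $r\in I_l$ occur. Hence $F_*=\chi F_0^J$ lies in $\mathcal H$, with $\|F_*\|_{\mathcal H}\lesssim\|F_0\|_{H^\alpha}$. Since $F_0-F_*=\chi(F_0-F_0^J)$, (3) and (8) give $\|F_0-F_*\|_s\lesssim2^{-J(\alpha-s)}$ for $s=0,-2$, as required.

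From now on the two priors are treated together. The fourth-moment bound in the proposition follows from (b) once $C_0$ is large.

*2. The Gaussian integral.* Define a bounded operator $\Gamma:L^2\to\ell^2$ by

$$
(\Gamma v)_j=\sqrt{\gamma_j}\,\langle v,e_j\rangle,\qquad\gamma_j=N\big(j^{-4/d}+n^{-4/d}\big).
$$

Write $|\cdot|$ and $(\cdot,\cdot)$ for the norm and inner product of $\ell^2$. Since $N=n\delta_N^{-2}$ and $Nn^{-4/d}=n\rho_N^{-2}$,

$$
|\Gamma v|^2\simeq n\big(\delta_N^{-2}\|v\|_{-2}^2+\rho_N^{-2}\|v\|^2\big). \tag{18}
$$

Let $S$ be the covariance operator of $\Gamma F$ under $\Pi_N$. By (17), (a) and Weyl's law,

$$(Sy,y)\lesssim n^{-1}\sum_j\gamma_jj^{-2\alpha/d}y_j^2.$$

As $N/n=n^{(2\alpha+4)/d}$, this says that

$$
0\le S\le\operatorname{diag}\big(\omega(j/n)\big)_{j\ge1},\qquad\omega(x)=C\big(x^{-(2\alpha+4)/d}+x^{-2\alpha/d}\big). \tag{19}
$$

The function $\omega$ is decreasing and $2\alpha>d$. So $S$ has finite trace, and the min–max principle gives

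$$
\log\det(I+S)\le\sum_j\log\big(1+\omega(j/n)\big)\le n\int_0^\infty\log(1+\omega(x))\,dx\lesssim n. \tag{20}
$$

Now define

$$
\zeta(F)=\int e^{-|\Gamma(H-F)|^2/2}\,\Pi_N(dH),\qquad q(F)=\big((I+S)^{-1}\Gamma F,\Gamma F\big).
$$

For $X\sim\mathcal N(0,s)$ with $s\ge0$,

$$
\mathbb Ee^{-(X-x)^2/2}=(1+s)^{-1/2}e^{-x^2/(2+2s)},\qquad\mathbb Ee^{X^2/(2+2s)}=(1+s)^{1/2}.
$$

The coordinates of $\Gamma F$ in an eigenbasis of $S$ are independent under $\Pi_N$. Multiplying these identities over the coordinates and passing to the monotone limit gives

$$
\zeta(F)=\det(I+S)^{-1/2}e^{-q(F)/2},\qquad\int\frac{d\Pi_N}{\zeta}=\det(I+S). \tag{21}
$$

*3. The sets $\mathcal A_N$.* We first bound $q(F_0)$. Put $y=(I+S)^{-1}\Gamma F_*$. By (17),

$$
q(F_*)^2=(\Gamma F_*,y)^2\le n\|F_*\|_{\mathcal H}^2\,(Sy,y)\le n\|F_*\|_{\mathcal H}^2\,q(F_*).
$$

Together with (c) and (18), this gives

$$q(F_0)\le2q(F_*)+2|\Gamma(F_0-F_*)|^2\lesssim n.$$

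By (20) and (21), we can therefore choose $C_0$ so that $\zeta(F_0)\ge e^{-C_0n}$ and $\int\zeta^{-1}d\Pi_N\le e^{C_0n}$.

Let $\tau\ge C_0$. By (b) and Markov's inequality, there is $M_0\ge\|F_0\|_{\mathcal R}$ with $\Pi_N(\|F\|_{\mathcal R}>M_0)\le e^{-(\tau+2)n}$. Set

$$
\mathcal A_N=\{F\in\mathcal X:\ \zeta(F)\ge e^{-\tau n},\ \|F\|_{\mathcal R}\le M_0\}.
$$

This set contains $F_0$, and Markov's inequality for $1/\zeta$ gives $\Pi_N(\mathcal A_N^c)\le2e^{-(\tau-C_0)n}$.

Let $F\in\mathcal A_N$. By (21), $q(F)\le2\tau n$. Inversion reverses the order of positive operators, so (19) gives

$$
2\tau n\ge q(F)\ge\sum_{j>n}\frac{\gamma_j\langle F,e_j\rangle^2}{1+\omega(j/n)}\ge\frac{n\rho_N^{-2}}{1+\omega(1)}\,\|P_{>n}F\|^2 .
$$

Finally, splitting the integral that defines $\zeta(F)$ gives

$$
e^{-\tau n}\le\zeta(F)\le\Pi_N\big(H:\|H\|_{\mathcal R}\le M_0,\ |\Gamma(H-F)|^2\le2(\tau+2)n\big)+2e^{-(\tau+2)n}.
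$$

Since $n\ge1$, the probability on the right is at least $\frac12e^{-\tau n}$. By (18), every $H$ in that event satisfies $\|H-F\|_{-2}\lesssim\sqrt{\tau+2}\,\delta_N$. All three bounds in (13) therefore hold for a large enough $M\ge M_0$. ∎
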